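\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tail}{tail}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{The exact order of the normal reference approximation for the
high-dimensional Behrens--Fisher $F$-type statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Wang and Zhang (2024) justified an $F$-type test for two high-dimensional
mean vectors by showing that its null distribution has the same limit as its
distribution for normal data, the normal reference distribution. Their theorem
requires proportionally growing samples and one of two spectral conditions, and
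it gives no rate. We bound the Kolmogorov distance between the two distributions
in finite samples, for factor models whose factors are independent with bounded
fourth moments. Let $n_*\ge2$ be the smaller sample size, let $\Omega_n$ be the
covariance matrix of the scaled mean difference, and let
$d^*=\tr^3(\Omega_n^2)/\tr^2(\Omega_n^3)$. The distance is at most
$C/(n_*\sqrt{d^*})$ whenever $d^*\ge13$, where $C$ depends only on the
fourth-moment bound. The error is therefore of smaller order than the classical
$1/n_*$ when $d^*$ grows, and it then vanishes even for fixed sample sizes. A
smaller power of the same quantity bounds the error for all remaining covariance
matrices. The order $1/(n_*\sqrt{d^*})$ is attained for all sample sizes and
every covariance spectrum with $d^*$ sufficiently large. Independence of the
factors cannot be weakened to the usual factorization of moments up to order
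eight.
\end{abstract}

\noindent{\bf KEY WORDS}: High-dimensional Behrens--Fisher problem; $F$-type
test; normal reference distribution; Berry--Esseen bound; effective dimension.

\section{Introduction}\label{intro.sec}

Gene expression and imaging studies often compare two groups through thousands
of measurements on a few dozen subjects, or fewer. Such data are rarely normal,
and the groups need not share a covariance matrix. Many tests are nevertheless
calibrated by the distribution that their statistic would have for normal data.
This paper determines the size of the resulting error for one such statistic.

Let $y_{i1},\ldots,y_{in_i}$, $i=1,2$, be independent $p$-vectors, those of
sample $i$ having mean $\mu_i$ and covariance matrix $\Sigma_i$. The two-sample
Behrens--Fisher problem is to test
\[
H_0:\mu_1=\mu_2\quad\text{against}\quad H_1:\mu_1\ne\mu_2
\]
when $\Sigma_1$ and $\Sigma_2$ may differ. Write $\bar y_i$ and $\hat\Sigma_i$
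for the sample means and the unbiased sample covariance matrices, and put
\[
n=n_1+n_2,\qquad n_*=\min(n_1,n_2),\qquad
\Omega_n=\frac{n_2}{n}\Sigma_1+\frac{n_1}{n}\Sigma_2,\qquad
\hat\Omega_n=\frac{n_2}{n}\hat\Sigma_1+\frac{n_1}{n}\hat\Sigma_2 .
\]
For large $p$ the matrix $\hat\Omega_n$ is singular. Dempster (1958), Bai and
Saranadasa (1996), Chen and Qin (2010) and Zhang et al.\ (2021) therefore based
their tests on $\|\bar y_1-\bar y_2\|^2$. Continuing this line, Zhu et al.\
(2024) introduced
\begin{equation}\label{F.equ}
F_{n,p}=\frac{n_1n_2n^{-1}\|\bar y_1-\bar y_2\|^2}{\tr(\hat\Omega_n)} .
\end{equation}
Let $F_{n,p,0}$ denote this statistic under $H_0$, and let $F^*_{n,p,0}$ denote
it under $H_0$ for normal samples with the same sizes and covariance matrices.
The main theorem of Zhu et al.\ (2024) shows that the two variables have a common
limit after normalization, and hence that
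\begin{equation}\label{Delta.equ}
\Delta=\sup_x\big|\Pr(F_{n,p,0}\le x)-\Pr(F^*_{n,p,0}\le x)\big|
\end{equation}
tends to zero. It assumes a factor model, $n,p\to\infty$ and
$n_1/n\to\tau\in(0,1)$. It also assumes that the normalized eigenvalues of
$\Omega_n$ either converge to a summable sequence or are all negligible.

More is known about the numerator of (\ref{F.equ}) and related $U$-statistics.
Wang and Xu (2022) showed that the Chen--Qin statistic is approximated by a
Gaussian quadratic form for arbitrary covariance matrices as $n_*\to\infty$.
Huang et al.\ (2023) obtained the spectrum-free rate $n^{-1/14}$ for
$U$-statistics, and Wang (2026) gave bounds of this kind for the two-sample
numerator. For a fixed degenerate kernel of rank $r$ with a third moment, Liu et
al.\ (2026) proved the optimal rate $n^{-\min(r,3)/6}$. With four moments and
enough nonzero eigenvalues, the rate for quadratic forms of sample means is
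$1/n$, with constants depending on the covariance (Bentkus and G\"otze, 1997;
G\"otze and Zaitsev, 2014). Under a spectral condition, Naumov et al.\ (2026)
obtained a bound for centered balls of the order of the effective rank divided
by $n$. These results allow general dependence among the coordinates, and none of
them goes below the order $1/n$.

A second line of work uses independence of the underlying scalar variables.
G\"otze and Tikhomirov (1999, 2005) compared a quadratic form in such variables
with its Gaussian version. Their second-order bounds are the closest earlier
results to ours. They depend on the size of the thirteenth eigenvalue of the
form, which after normalization tends to zero in the high-dimensional regime.
G\"otze et al.\ (2007) expanded around the normal law instead. The remainder of
such an expansion does not vanish when the samples grow and the covariance
matrices stay fixed. Li (2022) proved normal limits for mean test statistics with
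fixed sample sizes, independent factors and $p\to\infty$.

We show that sample size and dimension reduce the error multiplicatively. The
relevant dimension is
\begin{equation}\label{dstar.equ}
d^*=\tr^3(\Omega_n^2)/\tr^2(\Omega_n^3)\in[1,p],
\end{equation}
which Zhu et al.\ (2024) use to describe the skewness of the reference
distribution. For independent factors with bounded fourth moments, we prove
\[
\Delta\le \frac{C}{n_*\sqrt{d^*}}\qquad\text{whenever }d^*\ge13,
\]
and we show that this order is exact. The bound concerns the ratio (\ref{F.equ})
itself. It requires no relation among $n_1$, $n_2$ and $p$, and no smoothness or
symmetry of the data. If the eigenvalues of $\Omega_n$ are of a common order, it
reads $\Delta=O(n_*^{-1}p^{-1/2})$.

Section~\ref{main.sec} states the upper and lower bounds.
Section~\ref{remark.sec} describes what they leave open. All proofs are in the
Appendix.

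\section{Main Results}\label{main.sec}

\subsection{Accuracy of the normal reference distribution}

We work under two conditions.
\begin{enumerate}
\item[C1.] $y_{ij}=\mu_i+\Gamma_iz_{ij}$, where $\Gamma_i$ is a $p\times m_i$
matrix with $\Gamma_i\Gamma_i^\top=\Sigma_i$. Moreover $n_*\ge2$ and
$\Omega_n\ne0$.
\item[C2.] The components $z_{ijk}$ of all the vectors $z_{ij}$ are independent,
with $\E z_{ijk}=0$, $\E z_{ijk}^2=1$ and $\E z_{ijk}^4\le\kappa$.
\end{enumerate}
The factors need not be identically distributed, and they may be discrete. If
the denominator of (\ref{F.equ}) vanishes, we set $F_{n,p}=\infty$ when the
numerator is positive and $F_{n,p}=0$ otherwise.

\begin{theorem}\label{upper.thm}
There is a constant $C$, depending only on $\kappa$, such that under Conditions
C1 and C2,
\[
\Delta\le C\big(n_*\sqrt{d^*}\big)^{-d_0/13},\qquad
d_0=\min(\lfloor d^*\rfloor,13).
\]
In particular, $\Delta\le C/(n_*\sqrt{d^*})$ whenever $d^*\ge13$.
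\end{theorem}

\begin{remark}
By Theorem~\ref{upper.thm}, $\Delta\to0$ as soon as $n_*\to\infty$ or
$d^*\to\infty$. Every limit law of a normalized $F^*_{n,p,0}$ then carries over
to $F_{n,p,0}$. In the normal-limit regime of Theorem~1(b) of Zhu et al.\ (2024)
we have $d^*\to\infty$, so for independent factors their conclusion
$\Delta=o(1)$ becomes $\Delta=o(1/n)$.
\end{remark}

\begin{remark}
Let $n_1=n_2$, and let $\Sigma_1=\Sigma_2$ be proportional to a projection of
rank $q\ge13$. Then $d^*=q$ and $F^*_{n,p,0}\sim F_{q,(n-2)q}$. The test that
uses this $F$-distribution thus has size $\alpha+O(n^{-1}q^{-1/2})$, uniformly in
the level $\alpha$ and over all factors satisfying C2.
\end{remark}

\subsection{Optimality of the bound}

The next theorem shows that the rate cannot be improved, and that it depends on
the independence in C2.

\begin{theorem}\label{lower.thm}
There are absolute constants $c>0$ and $\bar d$ such that the following hold for
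all $n_1,n_2\ge2$.

(a) For every covariance matrix $\Sigma$ with
$\tr^3(\Sigma^2)/\tr^2(\Sigma^3)\ge\bar d$, there is a model satisfying C1 and
C2 with $\Sigma_1=\Sigma_2=\Sigma$ and
\[
\Pr(F_{n,p,0}\le1)-\Pr(F^*_{n,p,0}\le1)\ge \frac{c}{n_*\sqrt{d^*}} .
\]
Its factors follow one fixed law, which has a smooth density and moments of all
orders.

(b) For every $p\ge1$, there is a model satisfying C1 and C2 with $\kappa=1$,
$d^*=p$ and $\Delta\ge c/(n_*\sqrt{d^*})$. For $p=1$ it satisfies
$\Delta\ge c/\sqrt{n_*}$.

(c) There is a sequence of models satisfying C1, with $n_1,n_2$ fixed,
$\Gamma_1=\Gamma_2=I_p$ and $p\to\infty$, for which $\liminf\Delta>0$. In these
models the vectors $z_{ij}$ are i.i.d., and any eight of their components are
independent symmetric signs.
\end{theorem}

\begin{remark}
By Theorems~\ref{upper.thm} and~\ref{lower.thm}(b), the worst-case error has
exact order $1/(n_*\sqrt{d^*})$ for all sample sizes and all integers
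$d^*\ge13$. Part (a) shows that this order is not peculiar to lattice data or to
a special spectrum, since skewness of the factors already produces it. The case
$p=1$ of part (b) shows that some lower bound on $d^*$ is needed.
\end{remark}

\begin{remark}
Condition C2 asks for more than the factorization of mixed moments up to order
eight used by Chen and Qin (2010) and Zhu et al.\ (2024). The models of part (c)
satisfy that weaker condition, so Theorem~\ref{upper.thm} is false under it. What
remains true under it is the convergence $\Delta\to0$ as $n_*\to\infty$, for any
spectrum. That fact follows from Wang and Xu (2022) and the ratio consistency of
$\tr(\hat\Omega_n)$, and we do not claim it as new.
\end{remark}

\section{Concluding Remarks}\label{remark.sec}

For independent factors with bounded fourth moments and $d^*\ge13$,
non-normality changes the null distribution of the $F$-type statistic by at most
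a multiple of $1/(n_*\sqrt{d^*})$, and this order is attained. We do not claim
that the threshold $13$ is the smallest possible, or that the exponent $d_0/13$
is optimal for $d^*<13$, as occurs with strongly spiked spectra. The constant $C$
has not been evaluated. Like the theorem of Zhu et al.\ (2024), our result
concerns the reference distribution with the true covariance matrices. Replacing
it by an $F$-distribution with estimated degrees of freedom introduces a separate
error, which we have not bounded.

\appendix
\section*{APPENDIX: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The proof of Theorem~\ref{upper.thm} follows the Fourier scheme of Bentkus and
G\"otze (1997). From that scheme we take the multiplicative inequality for
characteristic functions, its integration over level sets, and the splitting of
sums into blocks. We also use the symmetrization argument of G\"otze (1979) and
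Lindeberg replacement for polynomials, as in Mossel et al.\ (2010). The gain from
the dimension comes from two steps. Lemma~\ref{decay.lem} controls the
characteristic function up to frequencies of order $n_*\sqrt{d^*}$.
Lemma~\ref{expand.lem} replaces the scalar factors two at a time, and it
localizes the terms contributed by the denominator of (\ref{F.equ}).

\subsection*{Reduction to a quadratic form}

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\kappa$, and
$\lesssim_N$ if $C$ may also depend on $N$. The symbol $\|\cdot\|$ denotes the
Euclidean norm of a vector, the Frobenius norm of a matrix, or the total
variation of a measure. Put
\[
\theta=(d^*)^{-1/2},\qquad \eps=\theta/n_* .
\]
We may assume $\mu_1=\mu_2=0$ and $\kappa\ge3$. In proving
Theorem~\ref{upper.thm} we may also assume that $\eps$ is smaller than a constant
depending on $\kappa$.

Let $G=[\,n_1^{-1/2}\Gamma_1,\ -n_2^{-1/2}\Gamma_2\,]$, with zero columns and the
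corresponding factors deleted, and let $A=G^\top G$. The matrix $GG^\top$ is
proportional to $\Omega_n$. After rescaling the data we have $\tr A^2=1$ and
$\tr A^3=\theta$. Index the rows of $A$ by $\alpha=(i,k)$ and denote their norms
by $r_\alpha$. The Cauchy--Schwarz inequality and Jensen's inequality
$r_\alpha^3\le(A^3)_{\alpha\alpha}$ give
\begin{equation}\label{A.equ}
\tr A\ge\theta^{-1},\qquad \sum_\alpha r_\alpha^2=1,\qquad
\sum_{\alpha,\alpha'}|A_{\alpha\alpha'}|^3\le\sum_\alpha r_\alpha^3\le\theta,
\qquad \sum_\alpha r_\alpha^4\le\theta^{4/3}.
\end{equation}

Collect all factors in one vector $z=(z_a)$, $a=(i,j,k)$. For $x\ge0$ the event
$\{F_{n,p,0}\le x\}$ equals $\{Q\le0\}$, where
\[
Q=\|\bar y_1-\bar y_2\|^2-x\sum_{i=1}^2\tr(\hat\Sigma_i)/n_i=z^\top Mz .
\]
For $a=(i,j,k)$ and $b=(i',j',k')$, with $\alpha=(i,k)$ and $\alpha'=(i',k')$,
\begin{equation}\label{M.equ}
M_{ab}=\frac{e_{ab}A_{\alpha\alpha'}}{\sqrt{n_in_{i'}}},\qquad
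e_{ab}=\begin{cases}1,& i\ne i',\\ 1+x/(n_i-1),& i=i',\ j\ne j',\\
1-x,& i=i',\ j=j'.\end{cases}
\end{equation}
Define
\[
v=(x-1)\tr A,\qquad \sigma_a=\frac{r_\alpha}{\sqrt{n_i}},\qquad
w_a=\frac{A_{\alpha\alpha}}{n_i\tr A},\qquad \tau_a=\sigma_a+w_a^{1/2}.
\]
Then $M_{aa}=-vw_a$ and $\E Q=-v$. By (\ref{A.equ}),
\begin{equation}\label{sums.equ}
\begin{gathered}
\sum_a\sigma_a^2=\sum_aw_a=1,\qquad \sum_a\sigma_a^4\le\theta^{1/3}\eps,\qquad
\sum_aw_a^2\le\eps,\\
\sum_a\tau_a^2\lesssim1,\qquad \sum_a\tau_a^4\lesssim\eps,\qquad
\sum_a\tau_a^3\lesssim\eps^{1/2}.
\end{gathered}
\end{equation}
Until the last step of the proof of Theorem~\ref{upper.thm}, we fix $x$ with
\begin{equation}\label{range.equ}
x\ge0,\qquad |v|\le v_0:=\log^2(1/\eps).
\end{equation}
Then $|x-1|\le\theta v_0\lesssim n_*^{1/4}$. Hence $|e_{ab}|\lesssim1$ if $a$ and
$b$ belong to different observations, and $|e_{ab}|\lesssim n_*^{1/4}$ otherwise.
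Counting the two kinds of entries separately gives
\begin{equation}\label{Mb.equ}
\sum_bM_{ab}^2\lesssim\sigma_a^2,\qquad
|M_{ab}|\lesssim\sigma_an_*^{-1/4},\qquad
\sum_{a,b}|M_{ab}|^3\lesssim\eps .
\end{equation}

\subsection*{Three lemmas}

\begin{lemma}\label{trunc.lem}
Let $\E Z=0$, $\E Z^2=1$, $\E Z^4\le\kappa$ and $R\ge2\kappa^{1/4}$. On an
extended probability space there is a variable $Z'$ with mean $0$ and variance
$1$ such that $|Z'|\le R$, $\E Z'^4\le33\kappa$ and
$\Pr(Z'\ne Z)\le32\kappa/R^4$. If $Z$ is symmetric, so is $Z'$.
\end{lemma}

\begin{proof}
Put $\delta=16\kappa/R^4\le1$. Let $\mathcal B$ be the union of $\{|Z|>R/2\}$ and
an independent event of probability $\delta$, so that
$\delta\le\Pr(\mathcal B)\le2\delta$. Let $m=\E(Z\mid\mathcal B)$ and
$s^2=\E(Z^2\mid\mathcal B)$. Then
$s^2\le(4\kappa/R^2+\delta)/\delta=R^2/4+1\le R^2/2$. Set $Z'=Z$ off
$\mathcal B$, and $Z'=m\pm(s^2-m^2)^{1/2}$ on $\mathcal B$, with an independent
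symmetric sign. This preserves the first two moments and symmetry. Also
$|Z'|\le R$ and $\E Z'^4\le\kappa+2\delta R^4=33\kappa$.
\end{proof}

Set
\[
R_a=\tfrac14\min\big(\theta^{1/12}/\sigma_a,\ w_a^{-1/2}\big).
\]
By (\ref{sums.equ}), $\sum_aR_a^{-4}\lesssim\eps$, so Lemma~\ref{trunc.lem}
applies with $R=R_a$. Let $P_a$ and $P_a^0$ be the laws it produces from $z_a$
and from a standard normal variable. Passing to $\bigotimes P_a$ and
$\bigotimes P_a^0$ changes the two probabilities in (\ref{Delta.equ}) by
$O(\eps)$. Let $\varphi$ and $\varphi_0$ be the characteristic functions of $Q$
under these two product laws.

Call $z$ \emph{admissible} if its coordinates are independent and each $z_a$ has
law $P_a$ or $P_a^0$. Then $\E z_a^4\lesssim1$ and
$\E z_a^6\lesssim\sigma_a^{-2}$. Put
\[
K=\frac{25d_0}{52},\qquad \omega(t)=\min(1,|t|^{-K})+(\eps|t|)^K .
\]

\begin{lemma}\label{decay.lem}
For every real $t$ there are disjoint, possibly empty, index sets
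$W_1,\ldots,W_9$ such that, for every admissible $z$, every $g\le9$ and all real
$\ell_a$,
\begin{equation}\label{decay.equ}
\Big|\E\exp\Big\{\ii t\sum_{a,b\in W_g}M_{ab}z_az_b
+\ii\sum_{a\in W_g}\ell_az_a\Big\}\Big|\lesssim\omega(t).
\end{equation}
Moreover, for $\psi\in\{\varphi,\varphi_0\}$ and all real $t,t'$,
\begin{equation}\label{mult.equ}
|\psi(t)\psi(t')|\lesssim\omega(t-t').
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to signs.}
Let $z'$ be an independent copy of $z$, and put $\bar z_a=(z_a+z_a')/2$ and
$q_a=|z_a-z_a'|/2$. By exchangeability we may write $z_a=\bar z_a+q_a\eta_a$ and
$z_a'=\bar z_a-q_a\eta_a$, where the $\eta_a$ are independent symmetric signs,
independent of $(\bar z,q)$. For an index set $W$ define
\[
\mathcal G_W(t)=\E\sup_\ell\Big|\E_\eta\exp\Big\{\ii t\sum_{a,b\in W}
M_{ab}q_aq_b\eta_a\eta_b+\ii\sum_{a\in W}\ell_a\eta_a\Big\}\Big| .
\]
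Conditioning on $(\bar z,q)$ shows that the left side of (\ref{decay.equ}) is at
most $\mathcal G_{W_g}(t)$. As a polynomial in $\eta$, the phase
$tz^\top Mz-t'z'^\top Mz'$ has quadratic part
$(t-t')\sum M_{ab}q_aq_b\eta_a\eta_b$. Conditioning also on the signs outside $W$
therefore gives $|\psi(t)\psi(t')|\le\mathcal G_W(t-t')$ for every $W$. It
suffices to find disjoint sets with $\mathcal G_{W_g}(t)\lesssim\omega(t)$.

Put $u=1/(\eps|t|)$ and $\Lambda=\min(|t|,u)$, so that
$\omega(t)\ge\min(1,\Lambda^{-K})$. If $\Lambda$ is bounded by a constant
depending on $\kappa$, empty sets will do. We assume from now on that $\Lambda$
is large.

\emph{Step 2: a block with short rows and columns.}
For a matrix $B$ with singular values $s_1\ge s_2\ge\cdots$, let
$\tail(B)=\sum_{r\ge d_0}s_r^2$. This is the squared distance from $B$ to the
matrices of rank less than $d_0$. By H\"older's inequality and
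$\theta^2\le1/d_0$,
\[
\tail(A)\ge1-\{(d_0-1)\theta^2\}^{1/3}\ge1-(12/13)^{1/3}>0.16^2 .
\]
Let $\mathcal A=\{\alpha:r_\alpha\le800\theta\}$. By (\ref{A.equ}),
$\sum_{\alpha\notin\mathcal A}r_\alpha^2\le1/800$. Replacing the rows and columns
outside $\mathcal A$ by zeros thus changes $A$ by at most $1/20$ in norm. So the
principal submatrix $A_{\mathcal A}$ satisfies $\tail(A_{\mathcal A})\ge1/100$.

Let $f=\min(1,u^{51/26}/n_*)\in[1/n_*,1]$ and $h_i=\lceil fn_i/3\rceil$. Then
$2h_i\le n_i$ and $f/3\le h_i/n_i\le4f/3$. Among the indices $(i,j,k)$ with
$(i,k)\in\mathcal A$, let $I$ contain those with $j\le h_i$, and let $J$ contain
those with $h_i<j\le2h_i$. Put $B=M_{IJ}/f$.

By (\ref{M.equ}), the nonzero singular values of $M_{IJ}$ are the nonzero
eigenvalues of $D(A_{\mathcal A}+A')D$. Here $D$ is diagonal with entries
$(h_i/n_i)^{1/2}$, and $A'$ is block diagonal, its $i$th block being $x/(n_i-1)$
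times the $i$th diagonal block of $A_{\mathcal A}$. Since $A'$ is positive
semidefinite, these eigenvalues are at least $f/3$ times the corresponding
eigenvalues of $A_{\mathcal A}$. Together with $|e_{ab}|\lesssim1$ on
$I\times J$, this gives
\[
\tail(B)\ge1/900,\qquad\|B\|\lesssim1 .
\]
We have $tM_{IJ}=tfB$, where
\begin{equation}\label{scale.equ}
|t|f=\min(|t|,u^{25/26}/\theta)\ge\Lambda^{25/26}.
\end{equation}
Every row and column of $tM_{IJ}$ has squared norm
\begin{equation}\label{rows.equ}
\lesssim t^2f\theta^2/n_*=fn_*/u^2\le\Lambda^{-1/26}.
\end{equation}
By (\ref{scale.equ}), the same bound holds for $B$.

\emph{Step 3: nine disjoint blocks.}
Color the rows of $B$ independently and uniformly with nine colors. Let $B_g$
consist of the rows of color $g$, and let $S=B_g^\top B_g-B^\top B/9$. Both
$\E\|S\|^2$ and $\E(\tr S)^2$ are at most the sum of the fourth powers of the row
norms of $B$, which is $O(\Lambda^{-1/26})$. Now $\tail(B)$ is the minimum of
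$\tr(B^\top B)-\tr(PB^\top B)$ over orthogonal projections $P$ of rank less than
$d_0$. Hence
\[
|\tail(B_g)-\tail(B)/9|\le|\tr S|+\sqrt{12}\,\|S\| .
\]
For large $\Lambda$, some coloring therefore has $\tail(B_g)\ge\tail(B)/10$ for
all $g$. Fix it, color the columns in the same way, and apply this argument to
each $B_g^\top$ and the color $g$. We obtain partitions $I=\bigcup I_g$ and
$J=\bigcup J_g$ with $\tail(B_{I_gJ_g})\ge\tail(B)/100$ for all $g$. Put
$W_g=I_g\cup J_g$.

\emph{Step 4: the bound on $\mathcal G_{W_g}$.}
Since $\E q_a^2=1/2$ and $\E q_a^4\lesssim1$, there is $C_0=C_0(\kappa)$ with
$\E q_a^21\{q_a\le C_0\}\ge1/4$. Let $\eta'$ be an independent copy of $\eta$,
and put $\xi_a=q_a1\{q_a\le C_0\}(\eta_a-\eta_a')$. These variables are
independent, symmetric and bounded by $2C_0$, with variances at least $1/2$. As
$0\le\cos y\le1-y^2/4$ for $|y|\le1$, there is $c_0=c_0(\kappa)>0$ such that
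\begin{equation}\label{cos.equ}
\E|\cos(2q_ay)|\le e^{-c_0y^2},\qquad |\E e^{\ii y\xi_a}|\le e^{-c_0y^2}
\qquad(|y|\le c_0).
\end{equation}

Take any $I'\subset I_g$ and put $X=tM_{I'J_g}$. In the definition of
$\mathcal G_{W_g}$, average first over the signs $\eta_a$ with $a\in I'$ and
$q_a\le C_0$, and apply the Cauchy--Schwarz inequality to the remaining averages.
Write the squared modulus of the inner average by means of $\eta'$. The resulting
phase is affine in the remaining signs, and the coefficient of $\eta_b$,
$b\in J_g$, is $2q_b(X^\top\xi)_b$. Averaging over these signs, and then over the
$q_b$ by (\ref{cos.equ}), gives
\[
\mathcal G_{W_g}^2(t)\le\E\prod_{b\in J_g}\big|\cos\{2q_b(X^\top\xi)_b\}\big|
\le\E e^{-c_0\|X^\top\xi\|^2}+\sum_b\Pr\{|(X^\top\xi)_b|>c_0\}.
\]
Let $\gamma$ be an independent standard normal vector, and let
$\mathcal D(X)=\det(\mathrm{Id}+4c_0^2X^\top X)$. By (\ref{cos.equ}) again, and
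since $\E e^{-2c_0^2\|X\gamma\|^2}=\mathcal D(X)^{-1/2}$,
\[
\E e^{-c_0\|X^\top\xi\|^2}=\E e^{\ii\sqrt{2c_0}\,\xi^\top X\gamma}
\le\mathcal D(X)^{-1/2}+\sum_a\Pr\{\sqrt{2c_0}\,|(X\gamma)_a|>c_0\}.
\]
Bound the two sums of probabilities by Markov's inequality with moments of order
$2N$. Khintchine's inequality and (\ref{rows.equ}) yield
\begin{equation}\label{G.equ}
\mathcal G_{W_g}^2(t)\lesssim_N\mathcal D(X)^{-1/2}
+\|X\|^2\Lambda^{-(N-1)/26}.
\end{equation}

The elementary symmetric function of order $d_0$ of the squared singular values
of $X$ is at least $\tail(X)^{d_0}/d_0!$. For $I'=I_g$, Step 3 and
(\ref{scale.equ}) thus give $\mathcal D(X)\ge c_1\Lambda^{4K}>1$ with
$c_1=c_1(\kappa)>0$. Choose $I'$ minimal subject to
$\mathcal D(X)\ge c_1\Lambda^{4K}$. Adding a row $\rho$ to a matrix multiplies
$\mathcal D$ by at most $1+4c_0^2\|\rho\|^2$, which is at most $2$ by
(\ref{rows.equ}). Hence
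$4c_0^2\|X\|^2\le\mathcal D(X)\le2c_1\Lambda^{4K}$. Since $6K\le37.5$, taking
$N=1000$ in (\ref{G.equ}) gives $\mathcal G_{W_g}(t)\lesssim\Lambda^{-K}$.
\end{proof}

For a finite complex measure $\mu$ on $\mathbb R$, write
$\hat\mu(t)=\int e^{\ii ty}\mu(dy)$.

\begin{lemma}\label{expand.lem}
There are complex measures $\mu_{kl}$ such that, for all real $t$,
\begin{equation}\label{expand.equ}
\varphi(t)-\varphi_0(t)=\sum_{k=2}^6\sum_{l=0}^4t^kv^l\hat\mu_{kl}(t),\qquad
\|\mu_{kl}\|\lesssim\eps,\qquad|\hat\mu_{kl}(t)|\lesssim\eps\,\omega(t).
\end{equation}
If $l\ge1$ and $|v|\ge1$, then for every $N$,
\begin{equation}\label{local.equ}
|\mu_{kl}|\big([-|v|/2,|v|/2]\big)\lesssim_N\eps|v|^{-N}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the expansion.}
Order the indices and put $D_a=P_a-P_a^0$. This signed measure annihilates
polynomials of degree at most two. Telescoping twice gives
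\[
\bigotimes_cP_c-\bigotimes_cP^0_c=\sum_aD_a\otimes\bigotimes_{c\ne a}P^0_c
+\sum_{b<a}D_a\otimes D_b\otimes\bigotimes_{c<b}P_c\otimes
\bigotimes_{c>b,\,c\ne a}P_c^0 .
\]
We call the summands single terms and pair terms. In each term, $\E$ and $\Pr$
refer to the coordinates other than $a$ (and $b$). Let $Q^\circ$, $L_a$ and $L_b$
be the values of $z^\top Mz$, $(Mz)_a$ and $(Mz)_b$ when $z_a$ (and $z_b$) are
set to zero. With $z_a=u$ and $z_b=u'$, a pair term has
\[
Q=Q^\circ+(2uL_a-vw_au^2)+(2u'L_b-vw_bu'^2)+2M_{ab}uu' .
\]
A single term has the same form without $u'$. By the remainder of order $j$ of
$e^{\ii y}$ we mean
\[
e^{\ii y}-\sum_{r<j}\frac{(\ii y)^r}{r!}
=\frac{(\ii y)^j}{(j-1)!}\int_0^1(1-\lambda)^{j-1}e^{\ii\lambda y}\,d\lambda .
\]
Put $y_1=2tuL_a$ and $y_2=-tvw_au^2$.

In a single term the other coordinates are symmetric, so $\E e^{\ii tQ}$ is even
in $u$. We may replace $D_a$ by its symmetrization, which also annihilates $u^3$.
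Write $e^{\ii y_2}$ as $1+\ii y_2$ plus its remainder of order two. In the
products of $e^{\ii y_1}$ with $1$ and with $\ii y_2$, only the remainders of
$e^{\ii y_1}$ of orders four and two, respectively, survive the integration in
$u$. This produces the monomials
\begin{equation}\label{single.equ}
L_a^4,\qquad L_a^2w_a,\qquad w_a^2 .
\end{equation}

In a pair term, write $e^{2\ii tM_{ab}uu'}$ as its Taylor terms of degrees
$r=0,1,2$ plus its remainder of order three. For each $r\le2$ the integrals in
$u$ and $u'$ factorize, the first being
$\int u^re^{\ii(y_1+y_2)}D_a(du)$. For $r=0$ proceed as above, with remainders of
$e^{\ii y_1}$ of orders three and one. For $r=1,2$, write $e^{\ii y_2}$ as $1$
plus its remainder of order one. In the product with $1$, only the remainder of
$e^{\ii y_1}$ of order $3-r$ survives. This produces the monomials of
\begin{equation}\label{pair.equ}
\begin{split}
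&(L_a^3+L_aw_a+w_a^2)(L_b^3+L_bw_b+w_b^2)+M_{ab}(L_a^2+w_a)(L_b^2+w_b)\\
&\qquad+M_{ab}^2(L_a+w_a)(L_b+w_b)+M_{ab}^3 .
\end{split}
\end{equation}

No power of $u$ or $u'$ above the fourth occurs outside an exponential.
Consequently $\varphi(t)-\varphi_0(t)$ is the sum, over all terms and all their
monomials $\Pi$, of expressions
\begin{equation}\label{term.equ}
t^kv^l\int\E\big[\Pi\exp\{\ii t(Q^\circ+s_1L_a+s_2L_b+s_3)\}\big]\,\nu(ds).
\end{equation}
Here $k\in\{2,\ldots,6\}$ is the total degree of $\Pi$ in
$(L_a,L_b,w_a,w_b,M_{ab})$, and $l\le4$ is its degree in $(w_a,w_b)$. The complex
measure $\nu$ does not depend on $t$, and $\|\nu\|\lesssim1$. In single terms
$s_2=0$. Unless $\Pi=M_{ab}^3$, the choice of $R_a$ ensures that $\nu$ is
supported on
\begin{equation}\label{supp.equ}
|s_1|\le2R_a,\qquad|s_2|\le2R_b,\qquad|s_3|\le|v|/8 .
\end{equation}
Define $\mu_{kl}(\cdot)$ as the sum of
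$\int\E[\Pi\,1\{Q^\circ+s_1L_a+s_2L_b+s_3\in\cdot\}]\,\nu(ds)$ over the
expressions with the given $k$ and $l$. The identity in (\ref{expand.equ})
follows.

\emph{Step 2: moments and decay.}
Fix $t$, take $W_1,\ldots,W_9$ from Lemma~\ref{decay.lem}, and let $W_0$ contain
all other indices. Split $L_a=\sum_{g=0}^9L_a^g$ accordingly, and put
\[
\Theta_a=\sum_g|L_a^g|+w_a^{1/2},\qquad Y_{ab}=|M_{ab}|+\Theta_a\Theta_b .
\]
By (\ref{Mb.equ}), $\E\Theta_a^4\lesssim\tau_a^4$. Expand
$\E(L_a^g)^2(L_b^{g'})^4$ in cumulants. The partitions of types $(2,2,2)$,
$(4,2)$ and $(3,3)$ involve at most four moments and contribute
$O(\sigma_a^2\sigma_b^4)$. The only other nonzero contribution comes from the
sixth cumulants, which are $O(\sigma_c^{-2})$. Thus
\[
\E\Theta_a^2\Theta_b^4\lesssim\tau_a^2\tau_b^4
+\sum_cM_{ac}^2M_{bc}^4\sigma_c^{-2},
\]
and likewise with $a$ and $b$ interchanged. By (\ref{Mb.equ}) and
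(\ref{sums.equ}), the sum of the right side over $a$ and $b$ is
$\lesssim\eps+\sum_{b,c}M_{bc}^4\lesssim\eps$. Since
$2\Theta_a^3\Theta_b^3\le\Theta_a^2\Theta_b^4+\Theta_a^4\Theta_b^2$, we obtain
\begin{equation}\label{mom.equ}
\sum_a\E\Theta_a^4+\sum_{b<a}\E Y_{ab}^3\lesssim\eps .
\end{equation}
As $w_a\le1$, each monomial in (\ref{single.equ}) is at most $\Theta_a^4$ in
absolute value, and each monomial in (\ref{pair.equ}) is at most $Y_{ab}^3$. This
proves $\|\mu_{kl}\|\lesssim\eps$.

Now substitute $L_a=\sum_gL_a^g$ and $L_b=\sum_gL_b^g$ in $\Pi$ and multiply out.
Each of the boundedly many products obeys the same bound as $\Pi$ and involves at
most six of the sets $W_1,\ldots,W_9$. At most two further sets contain $a$ or
$b$, so one set $W_g$ is left over. Condition on the coordinates outside it. The
product is then constant, and (\ref{decay.equ}) applies to the exponential in
(\ref{term.equ}). With (\ref{mom.equ}) this gives
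$|\hat\mu_{kl}(t)|\lesssim\eps\,\omega(t)$.

\emph{Step 3: localization.}
Let $|v|\ge1$, let $s$ satisfy (\ref{supp.equ}), and let
$\mathcal E=\{|Q^\circ+s_1L_a+s_2L_b+s_3|\le|v|/2\}$. Write
\[
Q^\circ+s_1L_a+s_2L_b=Z-v\sum_{c\ne a,b}w_cz_c^2,
\]
where $Z$ is a multilinear polynomial of degree at most two with mean zero. By
(\ref{sums.equ}) and Chebyshev's inequality, the last sum is at least $3/4$
except with probability $O(\eps)$. Hence
$\Pr(\mathcal E)\le\Pr(|Z|\ge|v|/8)+O(\eps)$.

Put $\iota_c=\E(\partial Z/\partial z_c)^2$, so that
$\iota_c\lesssim\sigma_c^2+s_1^2M_{ac}^2+s_2^2M_{bc}^2$. From (\ref{Mb.equ}) and
$R_a\sigma_a\le\theta^{1/12}$ we get
\[
\E Z^2\le\sum_c\iota_c\lesssim1,\qquad
\max_c\iota_c\lesssim\eps^{1/2}+\theta^{1/6}n_*^{-1/2}\lesssim\eps^{1/6}.
\]
Choose a function between the indicators of $\{|y|\ge|v|/8\}$ and
$\{|y|\ge|v|/16\}$ whose third derivative is $O(1)$, and apply it to $Z$. Replace
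the coordinates one at a time by standard normal variables. The polynomial $Z$ is
affine in each coordinate, and
$\E|\partial Z/\partial z_c|^3\lesssim\iota_c^{3/2}$ at every stage. By Taylor's
formula the expectation changes in total by
$O(\sum_c\iota_c^{3/2})=O(\eps^{1/12})$. The Gaussian version of $Z$ has bounded
moments of every order. Therefore, by (\ref{range.equ}),
\begin{equation}\label{event.equ}
\Pr(\mathcal E)\lesssim_N|v|^{-N}+\eps^{1/12}\lesssim_N|v|^{-N}.
\end{equation}

Let $P_*$ be the supremum of $\Pr(\mathcal E)$ over all terms and all $s$ in
(\ref{supp.equ}), and let $l\ge1$. In a single term $|\Pi|\le w_a\Theta_a^2$, so
$\E|\Pi|1_{\mathcal E}\lesssim\tau_a^4P_*^{1/2}$. In a pair term, inspection of
(\ref{pair.equ}) gives
$|\Pi|\le Y_{ab}^2(w_a^{1/2}\Theta_b+w_b^{1/2}\Theta_a)$. H\"older's inequality
with exponents $3/2$, $4$ and $12$ then gives
\[
\E|\Pi|1_{\mathcal E}\lesssim(\E Y_{ab}^3)^{2/3}\tau_a\tau_bP_*^{1/12}.
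\]
By (\ref{mom.equ}) and (\ref{sums.equ}), the sum of these bounds over all pairs
is $\lesssim\eps^{2/3}(\sum_a\tau_a^3)^{2/3}P_*^{1/12}\lesssim\eps P_*^{1/12}$.
The single terms contribute $O(\eps P_*^{1/2})$. Since $N$ in (\ref{event.equ})
is arbitrary, (\ref{local.equ}) follows.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{upper.thm}]
We use the smoothing inequality of Prawitz (1972) in the form given by Bentkus
and G\"otze (1997). If an integrable variable $V$ has characteristic function
$\psi$, then for every $T>0$,
\[
\Big|\Pr(V\le0)-\frac12-\frac{\ii}{2\pi}\,\mathrm{v.p.}\!\int_{-T}^T\psi(t)
\frac{dt}{t}\Big|\le\frac CT\int_{-T}^T|\psi(t)|\,dt,
\]
where $C$ is absolute. Take $T=1/\eps$. For $x$ in the range (\ref{range.equ}),
it suffices to bound each of
\[
\mathcal I=\Big|\int_{-\sqrt T}^{\sqrt T}\{\varphi(t)-\varphi_0(t)\}
\frac{dt}t\Big|,\qquad
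\mathcal J_\psi=\int_{\sqrt T}^T|\psi(t)|\frac{dt}t+\frac1T\int_0^T|\psi(t)|\,dt
\quad(\psi=\varphi,\varphi_0)
\]
by $O(\eps^{d_0/13})$. If $d_0=13$, put $\beta=1$. Otherwise let $\beta$ be the
midpoint of the interval $(d_0/13,K/6)$. In both cases $\beta\le1$ and
$6\beta<K$.

\emph{Step 1: the integrals $\mathcal J_\psi$.}
Let $C_1\ge1$ be the constant in (\ref{mult.equ}). For $0<\delta<1$, put
$S_\delta=\{t\in[0,T]:|\psi(t)|>\delta\}$ and $\rho=(2C_1/\delta^2)^{1/K}\ge1$.
If $t,t'\in S_\delta$, then $\omega(t-t')>2\rho^{-K}$, so
\[
|t-t'|<\rho\quad\text{or}\quad|t-t'|>T/\rho .
\]
Cutting $[0,T]$ into $\lceil\rho\rceil$ equal intervals shows that $S_\delta$ has
measure at most $2\rho^2$. Since $0\in S_\delta$, every $t\in S_\delta$ with
$t\ge\sqrt T$ satisfies $t>T/\rho$; in the case $t<\rho$ this holds because
$T/\rho<T/t\le t$. Integrating over the levels $\delta$ gives
\[
\mathcal J_\psi\lesssim\int_0^1\min(\eps\rho^3,\log T)\,d\delta
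\lesssim\eps^\beta(\log T)^{1-\beta}\int_0^1\delta^{-6\beta/K}d\delta
\lesssim\eps^{d_0/13}.
\]

\emph{Step 2: the integral $\mathcal I$.}
For $|t|\le\sqrt T$ we have $\omega(t)\le2\min(1,|t|^{-K})$. By
(\ref{mult.equ}) with $t'=0$ and by (\ref{expand.equ}),
\[
|\varphi(t)-\varphi_0(t)|\lesssim\omega(t)\min\{1,\eps v_0^4(t^2+t^6)\}
\le\omega(t)\{\eps v_0^4(t^2+t^6)\}^\beta .
\]
If $d_0\le12$, this gives
$\mathcal I\lesssim\eps^\beta v_0^4\lesssim\eps^{d_0/13}$.

Let $d_0=13$, so that $K=25/4$. We bound the terms of (\ref{expand.equ})
separately. A term with $l=0$ or $|v|\le1$ contributes $O(\eps)$ because $K>6$.
Suppose that $l\ge1$ and $|v|>1$, and put $H=|v|^{16}$. By (\ref{range.equ}),
$2H\le\sqrt T$ for small $\eps$. Fix a smooth function $\chi$ with
$1_{[-1,1]}\le\chi\le1_{[-2,2]}$. The part of the integral carrying the factor
$1-\chi(t/H)$ is
\[
\lesssim|v|^4\eps\int_H^\infty t^{5-K}dt\lesssim|v|^4\eps H^{-1/4}=\eps .
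\]
The function $\chi_k(y)=\int t^{k-1}\chi(t)e^{\ii ty}dt$ satisfies
$|\chi_k(y)|\lesssim(1+|y|)^{-6}$. By Fubini's theorem and (\ref{local.equ}) with
$N=100$, the other part is
\[
\Big|v^l\int t^{k-1}\chi(t/H)\hat\mu_{kl}(t)\,dt\Big|
=|v|^lH^k\Big|\int\chi_k(Hy)\,\mu_{kl}(dy)\Big|
\lesssim|v|^4H^6\eps\big\{|v|^{-100}+(H|v|)^{-6}\big\}\lesssim\eps .
\]
Hence $\mathcal I\lesssim\eps$. This proves the required bound for $x$ in the
range (\ref{range.equ}).

\emph{Step 3: the remaining $x$.}
The range (\ref{range.equ}) is the interval with endpoints
$x_-=\max(0,1-v_0/\tr A)$ and $x_+=1+v_0/\tr A$. At both endpoints
$\|M\|\lesssim1$ by (\ref{Mb.equ}). For normal data, the exponential tail bound
for Gaussian quadratic forms gives
$\Pr(|Q-\E Q|\ge v_0)\lesssim e^{-v_0/C}\lesssim\eps$. Since $\E Q=-v$, it
follows that $\Pr(F^*_{n,p,0}>x_+)\lesssim\eps$ and
$\Pr(F^*_{n,p,0}\le x_-)\lesssim\eps$; the latter probability is zero if $x_-=0$.
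By the bound at $x_\pm$ and monotonicity, both distribution functions are within
$O(\eps^{d_0/13})$ of $1$ to the right of $x_+$, and of $0$ to the left of
$x_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower.thm}]
(a) Let every factor have the law of $(\gamma+\zeta)/\sqrt2$. Here $\gamma$ is
standard normal, and $\zeta$ is independent of it and takes the values $2$ and
$-1/2$ with probabilities $1/5$ and $4/5$. This law has mean $0$, variance $1$
and third moment $m_3\ne0$. Write $\Sigma=ODO^\top$ with $O$ orthogonal and $D$
diagonal, and take $\Gamma_1=-\Gamma_2=OD^{1/2}$.

At $x=1$, (\ref{M.equ}) gives $Q=\sum_r\lambda_rU_r$. The $\lambda_r\ge0$ are the
eigenvalues of $GG^\top$, so $\sum\lambda_r^2=1$ and $\sum\lambda_r^3=\theta$.
The $U_r$ are independent copies of a form $U=\sum_{a\ne b}\tilde M_{ab}z_az_b$
in $n$ variables. Its coefficients equal $n_2/\{n(n_1-1)\}$ within the first
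sample, $n_1/\{n(n_2-1)\}$ within the second, and $1/n$ between the samples.
Consequently $\E U^4\lesssim1$, and
\[
\sigma^2:=\E U^2=2\|\tilde M\|^2\in[2,4],\qquad
\frac1{8n_*}\le\sum_{a\ne b}\tilde M_{ab}^3\le\frac4{n_*}.
\]

Let $\psi$ and $\psi_0$ be the characteristic functions of $U$ for our factors
and for normal factors. The form $U$ is the case $p=1$, $v=0$, $\eps=1/n_*$ of
(\ref{M.equ}). The expansion (\ref{term.equ}) and the moment bound
(\ref{mom.equ}) apply to it for all $n_*\ge2$ without truncation, because sixth
moments are bounded. All nonzero terms have $4\le k\le6$, except those with
$\Pi=\tilde M_{ab}^3$. In these, replacing the exponential by $1$ shows that the
pair $b<a$ contributes $(2\ii t\tilde M_{ab})^3\{m_3^2/6+O(|t|)\}$. Thus
\begin{equation}\label{psi.equ}
\psi(t)-\psi_0(t)=\frac{(\ii t)^3\kappa_3}6+O\Big(\frac{t^4+t^6}{n_*}\Big),\qquad
\kappa_3=4m_3^2\sum_{a\ne b}\tilde M_{ab}^3\asymp\frac1{n_*}.
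\end{equation}
Given the variables $\zeta$, the form $U$ is a Gaussian polynomial whose
quadratic part has matrix $\tilde M/2$. Hence
$|\psi(t)|\le\det(\mathrm{Id}+t^2\tilde M^2)^{-1/4}\le(1+t^2)^{-1/4}$, and the
same bound holds for $\psi_0$.

The characteristic functions of $Q$ under the two models differ by
\[
\sum_r\{\psi(\lambda_rt)-\psi_0(\lambda_rt)\}\Psi_r(t),\qquad
\Psi_r(t)=\prod_{j<r}\psi(\lambda_jt)\prod_{j>r}\psi_0(\lambda_jt).
\]
Let $\theta\to0$, so that $\max_r\lambda_r\le\theta^{1/3}\to0$. By Lyapunov's
theorem, $\Psi_r(t)-e^{-\sigma^2t^2/2}\to0$ for each $t$, uniformly in $r$, in
the sample sizes and in the spectrum. Once $\max_r\lambda_r^2\le1/40$, concavity
of the logarithm gives $|\Psi_r(t)|\le(1+t^2/40)^{-39/4}$. Both laws of $Q$ are
continuous. The inversion formula, (\ref{psi.equ}) and dominated convergence now
yield, with the same uniformity,
\begin{align*}
\Pr(F_{n,p,0}\le1)-\Pr(F^*_{n,p,0}\le1)
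&=\frac{\kappa_3}{12\pi}\sum_r\lambda_r^3\int t^2\Psi_r(t)\,dt
+O\Big(\frac{\theta^{4/3}}{n_*}\Big)\\
&=\frac{\kappa_3\theta}{6\sqrt{2\pi}\,\sigma^3}\{1+o(1)\}.
\end{align*}
This proves (a).

(b) Suppose that $n_1=n_*$. Take $\Gamma_1=I_p$, $\Gamma_2=0$, and symmetric
signs as factors, so that $d^*=p$. The integer $W=\|\sum_jz_{1j}\|^2$ determines
$F_{n,p,0}$, because $\tr(\hat\Sigma_1)=(n_1p-W/n_1)/(n_1-1)$. Its variance is
$2n_1(n_1-1)p$. By Chebyshev's inequality, it lies with probability at least
$3/4$ in a set of at most $7n_1\sqrt p$ integers. So $F_{n,p,0}$ has an atom of
mass at least $1/(10n_1\sqrt p)$. Since $F^*_{n,p,0}$ has no atoms, $\Delta$ is
at least half this mass. For $p=1$, apply the same argument to the integer
$\sum_jz_{1j}$, whose variance is $n_1$.

(c) We use the standard construction of limited independence from BCH codes
(Alon et al., 1986). Let $p=2^l-1$, and index the coordinates by the nonzero
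elements $u$ of the field with $2^l$ elements, whose trace map is $\mathrm{Tr}$.
Let each $z_{ij}$ have coordinates
\[
(-1)^{\mathrm{Tr}(a_1u+a_3u^3+a_5u^5+a_7u^7)},
\]
with its own independent uniform field elements $a_1,a_3,a_5,a_7$. The exponents
form a uniform word of the dual of the binary BCH code of designed distance nine.
Hence any eight coordinates are independent symmetric signs.

The Carlitz--Uchiyama bound states that
$|\sum_u(-1)^{\mathrm{Tr}f(u)}|\le(\deg f-1)2^{l/2}$ for a polynomial $f$ of odd
degree, where the sum runs over the whole field (MacWilliams and Sloane, 1977,
Chapter~9). The inner product of two of the vectors $z_{ij}$ is thus at most
$6\sqrt{p+1}+1$ in absolute value, unless their coefficients coincide, which has
probability $(p+1)^{-4}$. Also $\|z_{ij}\|^2=p$. With probability tending to one,
the numerator and denominator of (\ref{F.equ}) are therefore both
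$p+O(\sqrt p)$, and $\sqrt p\,|F_{n,p,0}-1|$ is bounded by a constant. By the
central limit theorem, $\sqrt p\,(F^*_{n,p,0}-1)$ has a nondegenerate normal
limit, which puts positive mass beyond that constant. Hence $\liminf\Delta>0$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel
algorithm for the maximal independent set problem. \emph{J. Algorithms} 7,
567--583.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a
two sample problem. \emph{Statist. Sinica} 6, 311--329.

Bentkus, V. and G\"otze, F. (1997). Uniform rates of convergence in the CLT for
quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields}
109, 367--416.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data
with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

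Dempster, A. P. (1958). A high dimensional two sample significance test.
\emph{Ann. Math. Statist.} 29, 995--1010.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals.
\emph{Z. Wahrsch. Verw. Gebiete} 50, 333--355.

G\"otze, F. and Tikhomirov, A. N. (1999). Asymptotic distribution of quadratic
forms. \emph{Ann. Probab.} 27, 1072--1098.

G\"otze, F. and Tikhomirov, A. N. (2005). Asymptotic expansions in non-central
limit theorems for quadratic forms. \emph{J. Theoret. Probab.} 18, 757--811.

G\"otze, F., Tikhomirov, A. N. and Yurchenko, V. A. (2007). Asymptotic expansion
in the central limit theorem for quadratic forms. \emph{J. Math. Sci.} 147,
6891--6911.

G\"otze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the
CLT for quadratic forms. \emph{Ann. Probab.} 42, 354--397.

Huang, K. H., Liu, X., Duncan, A. and Gandy, A. (2023). A high-dimensional
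convergence theorem for U-statistics with applications to kernel-based testing.
\emph{Proc. 36th Conference on Learning Theory}, 3827--3918.

Li, J. (2022). Finite sample $t$-tests for high-dimensional means.
arXiv:2203.08786.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry--Esseen
bounds for degenerate U-statistics. arXiv:2612.30656.

MacWilliams, F. J. and Sloane, N. J. A. (1977). \emph{The Theory of
Error-Correcting Codes}. North-Holland.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of
functions with low influences: invariance and optimality. \emph{Ann. of Math.}
171, 295--341.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026).
Effective-dimension bounds in the central limit theorem for Euclidean balls.
arXiv:2610.12722.

Prawitz, H. (1972). Limits for a distribution, if the characteristic function is
given in a finite domain. \emph{Skand. Aktuarietidskr.}, 138--154.

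Wang, P. (2026). Two-sample Behrens--Fisher problems for high-dimensional data:
noncentral normal-reference inference. arXiv:2611.14598.

Wang, R. and Xu, W. (2022). An approximate randomization test for the
high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances.
\emph{Biometrika} 109, 1117--1132.

Zhang, J.-T., Zhou, B., Guo, J. and Zhu, T. (2021). Two-sample Behrens--Fisher
problems for high-dimensional data: a normal reference approach. \emph{J.
Statist. Plann. Inference} 213, 142--161.

Zhu, T., Wang, P. and Zhang, J.-T. (2024). Two-sample Behrens--Fisher problems
for high-dimensional data: a normal reference $F$-type test. \emph{Comput.
Statist.} 39. Preprint on arXiv, December 2022.

\endgroup
\end{document}
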